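# Reduce-on-Plateau: A Sharp Patience Threshold for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

*"There is nothing stronger than those two: patience and time."* — Leo Tolstoy

**Abstract.** A standard way to schedule stochastic gradient descent (SGD) is to multiply the learning rate by $q<1$ whenever the loss has failed to improve for a number of steps called the *patience*. We determine how much patience this rule needs. Let $P_k$ be the patience after $k$ cuts. If $P_k=O(k)$, which includes the constant patience used in practice, then SGD has probability zero of converging to a locally convex minimizer with nondegenerate gradient noise, even when the loss is observed exactly. This threshold is sharp: with a tolerance proportional to the learning rate, a rule that forgets its best loss at each cut converges almost surely on well-behaved objectives once $P_k/k$ is unbounded. For Gaussian noise and regular subexponential patience, the smallest squared gradient norm in stage $k$ is asymptotic to $2\sigma^2k\log(1/q)/P_k$, whatever the dimension or curvature. If the best loss is remembered instead, the probability of convergence lies strictly between zero and one. Finally, we repair the rule. The repaired version has expected last-iterate error $O(1/t)$ under the Polyak–Łojasiewicz (PL) condition, without knowing the PL constant, the noise level or the horizon.

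## 1. Introduction

Practitioners often keep the learning rate fixed while the loss falls and lower it when the loss stalls. AlexNet and ResNet were trained this way (Krizhevsky et al., 2012; He et al., 2016), and deep learning libraries provide the rule as `ReduceLROnPlateau`. Its appeal is that nobody has to choose the cut times in advance.

That feature also puts the rule outside the usual theory. Classical convergence proofs assume that the learning rates have an infinite sum. Under the plateau rule the sum is random, and it depends on the same noise that drives the iterates. To our knowledge it has remained open whether the rule converges, even on a quadratic, and what accuracy a given patience buys.

We make four contributions. First, we locate the threshold for convergence: the patience must outgrow the number of cuts (Theorem 6.1(a,b)). The failure below this threshold occurs on every problem in a broad class. Second, we find the accuracy above the threshold, with its exact constant for Gaussian noise (Theorem 6.1(c)). Third, we show that carrying the best loss across cuts, as libraries do, creates a separate failure (Theorem 7.1). Fourth, we give a self-similar version of the rule that attains the convergence exponents of tuned SGD (Theorem 7.3).

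## 2. The General Plateau Framework

### 2.1 Stages, Records, and Patience

We minimize $f:\mathbb R^d\to\mathbb R$ from a fixed $x_0$ by
$$x_{t+1}=x_t-\eta(t)\,\big(\nabla f(x_t)+\xi_t\big).$$
Stage $k$ consists of the times $T_k\le t<T_{k+1}$, with $T_0=0$. During this stage $\eta(t)=\eta_k=\eta_0q^k$, where $0<q<1$. The loss is evaluated every $B_k$ steps, and the stage ends after $r_k$ consecutive evaluations without improvement.

**Definition 2.1 (Patience).** The patience of stage $k$ is $P_k=r_kB_k$. Its *checkpoints* are the times $T_k+iB_k<T_{k+1}$, for $i\ge0$.

### 2.2 The Plateau Algorithm

> **Algorithm 1.** Input: $x_0,\eta_0,q$, positive integers $B_k,r_k$, and tolerances $\tau_k\ge0$.
>
> 1. Set $k=0$, $\mathrm{count}=0$ and $\mathrm{bar}=f(x_0)-\tau_0$.
> 2. Take $B_k$ steps with rate $\eta_k$, and evaluate $f$ at the current point $x_t$.
> 3. If $f(x_t)<\mathrm{bar}$, declare a *record*, and set $\mathrm{bar}=f(x_t)-\tau_k$ and $\mathrm{count}=0$. Otherwise increase count by one.
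> 4. If $\mathrm{count}=r_k$, declare a *cut*, increase $k$ by one and set $\mathrm{count}=0$. The **resetting rule** then sets $\mathrm{bar}=f(x_t)-\tau_k$. The **remembering rule** leaves the bar unchanged.
> 5. Return to step 2.

Apart from initialization and safeguards such as a floor on the rate, the library scheduler is the remembering rule with constant patience. Both rules have the following property:

$$\text{the bar never rises within a stage, and it is at most } f(x_s) \text{ after each checkpoint } s. \tag{1}$$

## 3. Related Work

**Prescribed step decay.** Geometric decay at prescribed times is analyzed by Hazan and Kale (2014) and Ge et al. (2019). Under the PL condition, Li et al. (2021) obtain error $O(\log^2T/T)$ without knowing the PL constant, for a known horizon $T$. Fatkhullin et al. (2022) and Elhishi et al. (2026) treat general Łojasiewicz exponents. Averaging also removes the need to know the curvature in strongly convex problems (Polyak and Juditsky, 1992). These results do not cover cuts triggered by a lack of new records.

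**Convergence diagnostics.** Kesten (1958), Pflug (1983) and Chee and Toulis (2018) adapt the rate using successive gradients. The closest work is Pesme et al. (2020), who show that Pflug's test can fire prematurely, analyze an oracle diagnostic, and propose a distance-based test. We study the loss-based trigger, whose deterministic form is an old heuristic for subgradient methods (Fisher, 1981). Aolaritei et al. (2026) address the related question of when to stop SGD.

**Probabilistic tools.** Our exact constant reflects the Erdős–Rényi (1970) law for the largest increments of a random walk. Exponential supermartingales are standard for SGD (Liu et al., 2023), and we combine them with the Gaussian linearization used by Hsu et al. (2012). Our use of Lévy's zero–one law follows a familiar pattern for nonconvergence results (Pemantle, 1990). Summable error budgets are standard in time-uniform inference (Howard et al., 2021).

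## 4. Setup and Core Definitions

Let $\mathcal F_t$ be the history before $\xi_t$ is drawn, and put $\Lambda=\log(1/q)$. The letter $C$ denotes a changing constant that does not depend on $k$ or $t$.

**Assumption 4.1 (Smoothness and light tails).** The gradient of $f$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $\eta_0\le1/(2L)$. For some nonzero $\Sigma\succeq0$ and all $w$,
$$\mathbb E[e^{\langle w,\xi_t\rangle}\mid\mathcal F_t]\le e^{w^\top\Sigma w/2}.$$
We write $\sigma^2=\|\Sigma\|$ and $v=\operatorname{tr}\Sigma$.

**Assumption 4.2 (Noisy minimizer).** The function $f$ is convex on an open ball $U$ around a stationary point $x^*$. For some $\sigma_0\in(0,\sigma]$, we have $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]\succeq\sigma_0^2I$ whenever $x_t\in U$.

**Assumption 4.3 (No other flat region).** Outside each neighborhood of $x^*$, the norm $\|\nabla f\|$ is bounded away from zero.

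**Assumption 4.4 (Schedule).** We have $\tau_k=b\eta_k$ for some $b>0$, and $\sup_k\eta_kP_k<\infty$.

The conditions on $f$ hold for every smooth convex function with a unique minimizer. Regularized logistic regression with uniform sampling satisfies Assumptions 4.1–4.3 whenever the per-example gradients at $x^*$ span $\mathbb R^d$. By *Gaussian noise* we mean independent $N(0,\sigma^2I)$ vectors.

**Definition 4.5 (Stage statistics).** Put
$$D_k=f(x_{T_k})-f^*,\qquad G_k=\min_{T_k\le t<T_{k+1}}\|\nabla f(x_t)\|^2,$$
$$\omega(\rho)=\sup\{f(x)-f^*:\|\nabla f(x)\|^2\le\rho\}.$$
A time $t$ is *$g$-slow* if $x_t\in U$ and $\|\nabla f(x_t)\|\le g$.

Smoothness gives $\|\nabla f\|^2\le2L(f-f^*)$. Under Assumption 4.3 it follows that $f(x_t)\to f^*$ is equivalent to $x_t\to x^*$, and that $\omega(\rho)\to0$ as $\rho\to0$.

**Definition 4.6 (Error budget).** For $\delta\in(0,1)$ and an integer $k_0\ge0$, let
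$$\delta_k=\frac{\delta}{4(1+|k-k_0|)^2},\qquad z_k=\log\frac{2r_k(2+D_k/\tau_k)}{\delta_k},$$
$$\rho_k=2Lv\eta_k+\frac{2(b+\sigma^2z_k)}{P_k},\qquad \ell_k=\eta_k\big(Lv\eta_kP_k+\sigma^2z_k\big).$$
These quantities are known at time $T_k$, and $\sum_k\delta_k\le\delta$. We take $k_0=0$ unless stated otherwise.

## 5. The Patience Condition, Precisely Stated

**Definition 5.1 (Patience condition).** The schedule is *patient* if $\sup_{k\ge1}P_k/k=\infty$.

**Remark 5.2.** A heuristic calculation explains this scale. Where the gradient has norm $g$, noise conceals $P_k$ steps of progress with probability about $\exp(-P_kg^2/2\sigma^2)$. Appreciable progress takes about $1/\eta_k\asymp e^{\Lambda k}$ steps. A cut therefore comes first unless $P_kg^2/2\sigma^2$ exceeds $\Lambda k$.

**Remark 5.3.** A positive tolerance prevents the opposite failure, that of never cutting. Take $f(x)=\|x\|^2/2$ in the plane, with symmetric noise of length $\sigma$ orthogonal to $x_t$. Then $\|x_{t+1}\|^2=(1-\eta_0)^2\|x_t\|^2+\eta_0^2\sigma^2$. From a distant start the loss decreases strictly to a positive limit, so with zero tolerance every evaluation is a record.

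## 6. Main Theorem

**Theorem 6.1 (Patience threshold and accuracy law).** *Let Assumptions 4.1–4.4 hold.*

*(a) If the schedule is not patient, then under either rule $f(x_t)$ converges almost surely to a limit strictly above $f^*$. The conclusion $\Pr(x_t\to x^*)=0$ holds even without Assumption 4.3, and for arbitrary nonnegative tolerances determined by the past.*

*(b) If the schedule is patient, then under the resetting rule $x_t\to x^*$ almost surely.*

*(c) Suppose that $P_k/k$ is eventually nondecreasing and unbounded, and that*
$$\alpha=\limsup_k\frac{\log P_k}{\Lambda k}<1.$$
*There is $\kappa>0$, depending only on $\sigma$ and $\sigma_0$, such that almost surely*
$$\frac{1-\alpha}{\kappa}\le\liminf_k\frac{P_kG_k}{\Lambda k},\qquad \limsup_k\frac{P_kG_k}{\Lambda k}\le2\sigma^2(1+\alpha).$$
*The lower bound holds for either rule, and the upper bound for the resetting rule. For Gaussian noise the lower bound holds with $\kappa=1/(2\sigma^2)$. In particular, the resetting rule with Gaussian noise and $\alpha=0$ satisfies*
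$$G_k\sim\frac{2\sigma^2k\log(1/q)}{P_k}\quad\text{almost surely.}\tag{2}$$

*Proof.* We use Propositions 6.2–6.4, which are proved below independently of this theorem. We first remove four failure events.

**Failure event $F_1$ (a descent estimate fails).** This is the exceptional event of Proposition 6.2, and it has probability at most $\delta$. Since $r_k\le P_k\le C/\eta_k$, we have $z_k\le C(k+1)(1+D_k)$. Outside $F_1$, part (ii) of that proposition gives
$$1+D_{k+1}\le(1+D_k)\big(1+C(k+1)\eta_k\big).$$
Hence $\sup_kD_k\le C$, and therefore
$$z_k\le\log(P_k/\eta_k)+C\log(k+2),\qquad\sum_k\ell_k<\infty,\qquad T_{k+1}-T_k\le CP_k/\eta_k.\tag{3}$$
Here $C$ depends on $\delta$. As $\delta$ is arbitrary, the asymptotic conclusions drawn outside $F_1$ hold almost surely.

For the next two events, take $A,c_0,g_0,\kappa$ from Proposition 6.3. Fix $\gamma_k\in(0,g_0]$ and $c>0$ such that, for large $k$,
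$$\kappa P_k\gamma_k^2\le\log\frac1{\eta_kP_k}-2ck.\tag{4}$$
Call a time of stage $k$ *slow* if it is $\gamma_k$-slow, and put $m_k=\lceil e^{-ck}/\eta_k\rceil$. By (4), $\eta_kP_k\le e^{-2ck}$, so $m_k\ge e^{ck}P_k$.

**Failure event $F_2(k)$ (a long slow run).** For some $0\le i\le\exp(k^{3/2})$, the $m_k$ times starting at $T_k+i$ are all slow times of stage $k$. Applying Proposition 6.3 to consecutive blocks gives, for large $k$,
$$\Pr(F_2(k))\le2e^{k^{3/2}}\big(1-c_0\eta_kP_ke^{2ck}\big)^{\lfloor m_k/(AP_k)\rfloor}\le2\exp\big(k^{3/2}-e^{ck}/C\big).$$

**Failure event $F_3(k)$ (a large noise sum).** For some such $i$, a sum of at most $m_k$ consecutive noise vectors starting at $T_k+i$ has norm greater than $k\sigma\sqrt{m_k}$. The sub-Gaussian maximal inequality in each coordinate gives
$$\Pr(F_3(k))\le4d\exp\big(k^{3/2}-k^2/(2d)\big).$$

Both bounds are summable, so almost surely only finitely many of these events occur. Outside $F_2(k)\cup F_3(k)$, a slow run of stage $k$ that starts at one of the times $T_k+i$ moves the iterate by at most
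$$\Delta_k:=\eta_km_k\gamma_k+\eta_kk\sigma\sqrt{m_k}\le Cke^{-ck}/\sqrt{P_k}.\tag{5}$$

**Failure event $F_4$ (freezing exactly at the minimizer).** This is the null event of Proposition 6.4.

Suppose that $P_k=O(k)$ or that $P_k$ is eventually nondecreasing. We claim that
$$\Pr(x_t\to x^*\text{ and all sufficiently late times are slow})=0.\tag{6}$$
On this event every stage is almost surely finite, since Proposition 6.3 excludes an infinite slow run within one stage. For $t$ in a late stage $k$, (5) then gives
$$\|\nabla f(x_t)\|\le L\|x_t-x^*\|\le2L\sum_{j\ge k}\Delta_j\le\frac1{k\sqrt{P_k}}.$$
Thus $F_4$ occurs, which proves (6). This argument uses neither $F_1$, nor Assumption 4.3, nor the form of the tolerances.

**Part (a).** When $P_k=O(k)$, a sufficiently small constant $\gamma_k=\gamma$ satisfies (4). If $x_t\to x^*$, then all late times are slow. So (6) gives $\Pr(x_t\to x^*)=0$.

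Under the full assumptions, (3) gives $\sum_t\eta(t)^2\le C\sum_k\eta_kP_k<\infty$. Smoothness gives
$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)+Lv\eta(t)^2/2.$$
By Robbins and Siegmund (1971), a nonnegative adapted process converges almost surely on the event that its conditional expected increases are summable. Hence $f(x_t)$ converges. A limit equal to $f^*$ would force $x_t\to x^*$.

**Part (b).** By (3), $\rho_k=O(\eta_k+k/P_k)$, which tends to zero along a subsequence. By Proposition 6.2(ii,iii), for $t\ge T_{k+1}$,
$$f(x_t)-f^*\le\omega(\rho_k)+\sum_{j\ge k}\ell_j.$$
The right side tends to zero along that subsequence.

**Part (c).** The upper bound follows from $G_k\le\rho_k$ and (3).

For the lower bound, fix $0<\varepsilon<1-\alpha$ and, for large $k$, take
$$\gamma_k^2=\frac{(1-\alpha-\varepsilon)\Lambda k}{\kappa P_k}.$$
This sequence eventually decreases to zero, and it satisfies (4) for every sufficiently small $c$. By Assumption 4.3, a time of a late stage $k$ is slow exactly when its gradient norm is at most $\gamma_k$. If all late times were slow, then $x_t\to x^*$. So by (6) there are infinitely many times that are not slow.

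Let $t$ be a slow time of stage $k$. Let $s$ be the last earlier time that is not slow, and let $j\le k$ be its stage. Then $j\to\infty$ as $t\to\infty$. By (3), a late stage $i$ is shorter than $\exp(i^{3/2})$, so $F_2(i)$ and $F_3(i)$ cover all its starting times. Smoothness and the absence of $F_3(j)$ give
$$\|\nabla f(x_{s+1})\|\ge(1-L\eta_j)\gamma_j-L\Delta_j.$$
Split the slow times from $s+1$ onward according to their stages. By (5),
$$\|\nabla f(x_t)\|\ge(1-L\eta_j)\gamma_j-2L\sum_{i\ge j}\Delta_i=(1-o(1))\gamma_j\ge(1-o(1))\gamma_k.\tag{7}$$
Thus $\liminf_kG_k/\gamma_k^2\ge1$. Let $\varepsilon\downarrow0$. For Gaussian noise, also let $\kappa\downarrow1/(2\sigma^2)$, as Proposition 6.3 permits. ∎

### 6.1 Finite-Sample Control of a Stage

**Proposition 6.2 (What a cut certifies).** *Under Assumptions 4.1 and 4.4 and either rule, stage $k$ has length at most $P_k(2+D_k/\tau_k)$. With probability at least $1-\delta$, the following hold for every $k$.*

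*(i) For each checkpoint $s$ of stage $k$ and every $t\ge s$,*
$$f(x_t)-f(x_s)\le-\frac12\sum_{i=s}^{t-1}\eta(i)\|\nabla f(x_i)\|^2+Lv\sum_{i=s}^{t-1}\eta(i)^2+\eta_k\sigma^2z_k.\tag{8}$$

*(ii) For $T_k\le t\le T_{k+1}$, we have $f(x_t)-f^*\le D_k+\ell_k$.*

*(iii) If the rule is resetting, or if stage $k$ contains a record, then $G_k\le\rho_k$ and $D_{k+1}\le\omega(\rho_k)+\ell_k$.*

*Proof.* Call $T_k$ and the records of stage $k$ its *anchors*. By (1), the loss at every anchor is at most $f(x_{T_k})$. Successive records lower it by more than $\tau_k$, so there are at most $2+D_k/\tau_k$ anchors. They are at most $P_k$ apart, and the stage ends $P_k$ steps after the last one. This proves the length bound.

Let $Z$ be an independent standard Gaussian vector and let $0\le h\le1/2$. Linearizing the square with $Z$ and applying Assumption 4.1 gives
$$\mathbb E\Big[e^{\langle w,\xi_t\rangle+h\|\xi_t\|^2/(2\sigma^2)}\,\Big|\,\mathcal F_t\Big]\le\mathbb E_Z\,e^{\|\Sigma^{1/2}(w+\sqrt hZ/\sigma)\|^2/2}\le\exp\frac{\sigma^2\|w\|^2+hv/\sigma^2}{2(1-h)}.$$
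The last step is a Gaussian integral in an eigenbasis of $\Sigma$. Now set
$$X_t=f(x_{t+1})-f(x_t)+\tfrac12\eta(t)\|\nabla f(x_t)\|^2-Lv\eta(t)^2,$$
and take $h=L\eta(t)$ and $w=-(1-h)\nabla f(x_t)/\sigma^2$. Smoothness gives
$$\frac{X_t}{\eta(t)\sigma^2}\le\langle w,\xi_t\rangle+\frac{h\|\xi_t\|^2}{2\sigma^2}-\frac{(1-h)\|\nabla f(x_t)\|^2}{2\sigma^2}-\frac{hv}{\sigma^2}.$$
Hence $\mathbb E[e^{X_t/(\eta(t)\sigma^2)}\mid\mathcal F_t]\le1$. By Jensen's inequality, this remains true when $\eta(t)$ in the denominator is replaced by any earlier rate.

Ville's inequality now shows that, from any stopping time $s$ in stage $k$, (8) fails with conditional probability at most $e^{-z_k}$. Apply this at each checkpoint. Apply it also at the first time of the stage, from that checkpoint onward, at which $\|\nabla f\|^2\le\rho_k$. There are at most $2r_k(2+D_k/\tau_k)$ such times, so the total failure probability in stage $k$ is at most $\delta_k$. This proves (i).

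For (ii), apply (8) from the latest anchor of stage $k$ at or before $t$.

For (iii), let $s$ be the last anchor. The bar equals $f(x_s)-\tau_k$, so $f(x_{s+P_k})\ge f(x_s)-b\eta_k$. By (8), the average of $\|\nabla f\|^2$ over these $P_k$ steps is at most $\rho_k$. Hence $G_k\le\rho_k$. Applying (8) from the first of these times with $\|\nabla f\|^2\le\rho_k$ bounds $D_{k+1}$. ∎

### 6.2 The Probability of a False Plateau

**Proposition 6.3 (Noise forces cuts).** *Under Assumptions 4.1 and 4.2, there are positive constants $c_0,g_0,\kappa$ and an integer $A$ with the following property. For either rule, any tolerances, any $0<g\le g_0$ and any stopping time $s$ in stage $k$,*
$$\Pr\big(s,\dots,s+AP_k-1\text{ are all $g$-slow times of stage }k\mid\mathcal F_s\big)\le1-c_0e^{-\kappa P_kg^2}.$$
*For Gaussian noise, any $\kappa>1/(2\sigma^2)$ is allowed.*

*Proof.* Write $P=P_k$. Let $s'<s+P$ be the first time of the form $T_k+iB_k$ with $s'\ge s$. Let $u$ be the unit vector opposite to $\nabla f(x_{s'})$, chosen arbitrarily if that gradient vanishes. Put
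$$S_j=\sum_{i=0}^{j-1}\langle u,\xi_{s'+i}\rangle.$$
Whenever $x_{s'+i}\notin U$, replace the summand by an independent $N(0,\sigma^2)$ variable. This has no effect during a slow run.

While the times remain $g$-slow and in stage $k$, convexity gives
$$f(x_{s'+j})-f(x_{s'})\ge\eta_k\|\nabla f(x_{s'})\|\,(S_j-jg).$$
Suppose that, for some $j_0\le(A-2)P$,
$$S_j\ge jg\quad\text{for all }j_0<j\le j_0+P.\tag{9}$$
By (1), the $r_k$ evaluations in this interval are not records, so the stage ends by time $s+AP-1$. It therefore suffices to give (9) probability at least $c_0e^{-\kappa Pg^2}$.

**General noise.** Given the past, the sum $Y$ of $m$ increments has mean zero, variance between $m\sigma_0^2$ and $m\sigma^2$, and fourth moment at most $16m^2\sigma^4$. Hölder's inequality gives
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\sigma_0^3\sqrt m/(8\sigma^2).$$
By the Paley–Zygmund inequality, $\Pr(Y\ge c_1\sqrt m)\ge2c_2$ for constants $c_1,c_2>0$. By Doob's inequality, for a large constant $C_1$, some partial sum falls below $-C_1\sqrt m$ with probability at most $c_2$. Call a block *good* if its sum is at least $c_1\sqrt m$ and its partial sums are at least $-C_1\sqrt m$. Each block is good with conditional probability at least $c_2$.

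Take
$$g_0=c_1/2,\qquad m=\min\{P,\lfloor c_1^2/(4g^2)\rfloor\},\qquad J=\lceil1+2C_1/c_1\rceil,\qquad A=J+2.$$
Then $mg\le c_1\sqrt m/2$. If the first $J+\lceil P/m\rceil$ blocks are good, (9) holds with $j_0=Jm$. Since $P/m\le1+8Pg^2/c_1^2$, this event has the required probability.

**Gaussian noise.** Fix $\varepsilon\in(0,1)$ and take $j_0=\lceil\varepsilon P\rceil$. Property (9) follows from three independent events:

- $S_{j_0}\ge j_0g+\sigma\sqrt P$;
- $S_{j_0+P}-S_{j_0}\ge Pg$;
- between these two times, the walk stays above its chord minus $\sigma\sqrt P$.

The third has probability at least $1-e^{-2}$, by comparison with a Brownian bridge. With $\bar\Phi$ the standard normal tail, their joint probability is at least
$$\tfrac12\,\bar\Phi\big(g\sqrt{j_0}/\sigma+\varepsilon^{-1/2}\big)\,\bar\Phi\big(g\sqrt P/\sigma\big).$$
Use $j_0\le\varepsilon P+1$, $g\le g_0$, and $\bar\Phi(y)\ge c_\varepsilon e^{-(1+\varepsilon)y^2/2}$ for $y\ge0$. This gives the claim with $\kappa=(1+\varepsilon)(1+2\varepsilon)/(2\sigma^2)$. ∎

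### 6.3 Why the Iterates Cannot Freeze at the Minimizer

**Proposition 6.4 (No exact freezing).** *Let Assumptions 4.1 and 4.2 hold, with $\sup_k\eta_kP_k<\infty$. For either rule and any tolerances, the following event is null: all stages are finite, $x_t\to x^*$, and for all large $k$ every time of stage $k$ is $(k\sqrt{P_k})^{-1}$-slow.*

*Proof.* Fix $K\ge1/g_0$, and let $E$ be this event with the slowness requirement imposed for all $k\ge K$. It suffices to show that $\Pr(E)=0$.

Put $w_k=\eta_k\sqrt{P_k}$. Since $w_kq^{-k/4}\to0$, infinitely many $k$ satisfy $w_j\le w_kq^{(j-k)/4}$ for all $j\ge k$. Fix such a $k\ge K$ and condition on $\mathcal F_{T_k}$, on the event $T_k<\infty$. All norms below are conditional.

Let $\zeta$ be the first time from $T_k$ onward that violates the slowness requirement. Let $N_j$ count the times of stage $j\ge k$ before $\zeta$. Proposition 6.3 gives
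$$\Pr(N_j\ge iAP_j)\le(1-c_0e^{-\kappa})^i.\tag{10}$$
For a fixed unit vector $u$, define
$$M=\sum_{T_k\le t<\zeta}\eta(t)\langle u,\xi_t\rangle,\qquad R=\sum_{T_k\le t<\zeta}\eta(t)\langle u,\nabla f(x_t)\rangle,\qquad y=\langle u,x_{T_k}-x^*\rangle.$$
Split stage $j$ into blocks of $AP_j$ steps. Given that a block begins, its contribution to $M$ is a stopped sub-Gaussian martingale with $L^4$ norm at most $Cw_j$. By (10) and the triangle inequality,
$$\|M\|_4\le C\sum_{j\ge k}w_j\le Cw_k,\qquad\|R\|_4\le\sum_{j\ge k}\frac{\eta_j\|N_j\|_4}{j\sqrt{P_j}}\le\frac{Cw_k}k.$$

Let $\pi_k=\Pr(E\mid\mathcal F_{T_k})$. On $E$ we have $N_k\ge P_k$, so $M$ has mean zero and variance at least $\sigma_0^2\pi_kw_k^2$. Also $M+R-y=0$ on $E$, because there $\zeta=\infty$ and $x_t\to x^*$. Hölder's inequality yields
$$\sqrt{\sigma_0^2\pi_kw_k^2+y^2}-\frac{Cw_k}k\le\|M+R-y\|_2\le(1-\pi_k)^{1/4}\,(Cw_k+|y|).$$
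Thus $\pi_k$ cannot tend to one along the chosen indices. Lévy's zero–one law says that $\pi_k\to\mathbf 1_E$ almost surely. Hence $\Pr(E)=0$. ∎

### 6.4 From Stages to Iterations

**Corollary 6.5 (Rates in time).** *Let Assumptions 4.1–4.4 hold and use the resetting rule. If $P_k=\lceil k^p\rceil$ with $p>1$ and the noise is Gaussian, then almost surely*
$$\liminf_{t\to\infty}\,(\log t)^{p-1}\|\nabla f(x_t)\|^2=2\sigma^2\Lambda^p.$$
*If $P_k=\lceil q^{-\alpha k}\rceil$ with $0<\alpha<1$, then $f(x_t)-f^*\ge t^{-\alpha-o(1)}$ almost surely.*

*Proof.* Use the notation from the proof of Theorem 6.1(c). We first show that, under either rule and uniformly in $k\ge j$ as $j\to\infty$,
$$T_{i+1}-T_i\le m_i\ \text{ for all }j\le i\le k\quad\Longrightarrow\quad G_k\ge(1-o(1))G_j.\tag{11}$$
Let $\Gamma$ be the largest gradient norm in these stages, so $\Gamma\ge\sqrt{G_j}\ge(1-o(1))\gamma_j$. In the absence of the events $F_3(i)$, the iterate moves by at most
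$$\sum_{i\ge j}(2e^{-ci}\Gamma+\Delta_i)=o(\Gamma).$$
Its gradient therefore changes by $o(\Gamma)$, which proves (11).

Take $j=\lfloor(1-\varepsilon)k\rfloor$. In both cases of the corollary, Theorem 6.1(c) gives $\limsup_kG_k/G_j<1$. By (11), some stage $i\in[j,k]$ is longer than $m_i$. As $c$ and $\varepsilon$ can be arbitrarily small, $\log T_k\ge(1-o(1))\Lambda k$. For polynomial patience, (3) gives the matching upper bound. Substitute these estimates into Theorem 6.1(c), using $f-f^*\ge\|\nabla f\|^2/(2L)$ for the second claim. ∎

## 7. Why Remembering the Record Fails, and the Fix

### 7.1 Diagnosing the Failure: A Cascade of Cuts

A remembered bar may be hard to reach at the reduced rate. Missing it causes another cut, which makes it harder still to reach. This cascade can continue forever, even with a patient schedule.

**Theorem 7.1 (Two outcomes).** *In the setting of Theorem 6.1(c), suppose that the noise is Gaussian, $\alpha=0$, and $f(x_0)-\tau_0>f^*$. Under the remembering rule, almost surely exactly one of the following occurs:*

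*(i) every late stage contains a record, $x_t\to x^*$, and (2) holds;*

*(ii) there are finitely many records, and $\liminf_t\|\nabla f(x_t)\|>0$.*

*Both outcomes have positive probability.*

*Proof.* **The dichotomy.** Suppose that stage $k$ contains a record and stage $k+1$ does not. Apply (8) from the last record $s$ to time $T_{k+2}$, where the loss is at least $f(x_s)-b\eta_k$. By (3),
$$P_kG_k+qP_{k+1}G_{k+1}\le2\sigma^2z_k+C\le(1+o(1))\,2\sigma^2\Lambda k.\tag{12}$$
By Theorem 6.1(c), the left side is at least $(1+q-o(1))\,2\sigma^2\Lambda k$. So this happens only finitely often.

Either every late stage has a record or none does. In the first case Proposition 6.2(iii) applies, and the proofs of Theorem 6.1(b,c) give (i). In the second case every late stage has length $P_k\le m_k$, and (11) gives (ii).

**Outcome (ii) is possible.** By Assumption 4.3, gradient flow loses height at a rate bounded below per unit length until it enters $U$. Hence $f(x)\to\infty$ as $\|x\|\to\infty$.

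Run SGD with the same noise on the fixed schedule in which stage $k$ lasts exactly $P_k$ steps. Its rates have a finite sum $H$. Iterating
$$\|x_{t+1}-x^*\|\ge(1-L\eta(t))\|x_t-x^*\|-\eta(t)\|\xi_t\|$$
gives
$$\inf_{t\ge1}\|x_t-x^*\|\ge e^{-2LH}\|x_1-x^*\|-\sum_{t\ge1}\eta(t)\|\xi_t\|.$$
The last sum is finite almost surely and independent of the Gaussian vector $x_1$. So with positive probability $f(x_t)\ge f(x_0)$ for all $t$. On this event the remembering rule follows the fixed schedule and never sets a record.

**Outcome (i) is possible.** Choose a closed ball $V$ inside the open set $\{f^*<f<f(x_0)-\tau_0\}$, and fix a large $K$. Gaussian transitions have positive densities. So with positive probability there is no record before stage $K$, and the first evaluation of stage $K$ falls at a point $y\in V$. That evaluation is a record. The process then evolves as the remembering rule started from $y$ at stage $K$.

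For this restarted process take $\delta=1/4$. If $K$ is large, the events $F_1$, $F_2(k)$ and $F_3(k)$, for $k\ge K$, have total probability below $1/2$. Outside them, the constants in (3) are uniform in $K$ and $y\in V$.

The starting time is not slow, since $\|\nabla f\|$ is bounded below on $V$. Hence (7) holds throughout, with an error that tends to zero uniformly as $K\to\infty$. Fix $\varepsilon$ and $\kappa$ in that argument so that $(1+q)(1-\varepsilon)/\kappa>2\sigma^2$. For large $K$, (12) is then impossible for every $k\ge K$. Counting the starting time as a record, induction shows that every later stage has a record. ∎

### 7.2 A Self-Similar Rule with a Time-Uniform Guarantee

**Definition 7.2 (Self-similar rule).** This is the resetting rule with
$$r_k=r,\qquad B_k=\lceil B_0q^{-k}\rceil,\qquad\tau_k=b\eta_k.$$
Each cut multiplies the rate and the tolerance by $q$ and divides the patience by $q$, up to rounding.

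**Theorem 7.3 (Adaptive rates).** *Suppose only that Assumption 4.1 holds. For any $q,r,B_0$ and $b>0$, the self-similar rule has the following properties.*

*(a) Almost surely, $\min_{s\le t}\|\nabla f(x_s)\|^2=O(\log t/\sqrt t)$.*

*(b) If $\|\nabla f\|^2\ge2\mu(f-f^*)^\beta$ for some $\mu>0$ and $\beta>1$, then almost surely*
$$f(x_t)-f^*=O\big((\log^2t/t)^{1/(2\beta-1)}\big).$$

*(c) If the same inequality holds with $\beta=1$, which is the PL condition, then*
$$\mathbb E[f(x_t)-f^*]\le C/t\qquad\text{for all }t\ge1.$$
*Moreover, with probability at least $1-\delta$, simultaneously for all $t\ge3$,*
$$f(x_t)-f^*\le\frac{C\big(\log(e/\delta)+\log\log t\big)^2}t,$$
*where $C$ does not depend on $\delta$.*

*Proof.* We have $\eta_0P_0\le\eta_kP_k\le2\eta_0P_0$, so Assumption 4.4 holds and
$$\rho_k+\ell_k\le C\eta_k(1+z_k).\tag{13}$$
Work on the event of Proposition 6.2, and let $k$ be the stage containing $t$. If $k\ge1$, then $t\ge P_{k-1}\ge q^{-(k-1)}$. Thus $k\le1+(\log t)/\Lambda$.

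**Part (a).** The derivation of (3) used only Assumptions 4.1 and 4.4. It gives $z_k=O(k)$ and $t\le T_{k+1}\le C\eta_k^{-2}$. Hence $G_{k-1}\le Ck\eta_k=O(\log t/\sqrt t)$.

**Part (b).** By (13) and Proposition 6.2(ii,iii), both $D_k$ and $f(x_t)-f^*$ are $O((k\eta_k)^{1/\beta})$. Summing the stage lengths gives $t\le Ck^{1/\beta}\eta_k^{1/\beta-2}$. Eliminating $\eta_k$ yields $f(x_t)-f^*\le C(k^2/t)^{1/(2\beta-1)}$.

**Part (c).** Put $\lambda_j=\log(e/\delta_j)$. For every $k_0$, we have $\lambda_j\ge1$ and $|\lambda_{j+1}-\lambda_j|\le2$. The constants below depend on neither $\delta$ nor $k_0$.

Since $\omega(\rho)\le\rho/(2\mu)$, Proposition 6.2(iii) and (13) give $D_{j+1}/\tau_{j+1}\le C(1+z_j)$. Therefore
$$z_{j+1}\le\lambda_{j+1}+C+\log(1+z_j)\le\lambda_{j+1}+C+z_j/2.$$
Iterating from $z_0\le\lambda_0+C$ gives $z_j\le C\lambda_j$, and hence $D_j/\tau_j\le C\lambda_j$. Consequently
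$$t\le C\sum_{j\le k}\frac{\lambda_j}{\eta_j}\le\frac{C\lambda_k}{\eta_k},\qquad f(x_t)-f^*\le C\eta_k\lambda_k\le\frac{C\lambda_k^2}t.\tag{14}$$
Taking $k_0=0$ proves the simultaneous bound.

For the expectation, fix $t$ and center the budget at $k_0=\lfloor(\log t)/\Lambda\rfloor$. We know that $k\le k_0+1$, while (14) gives $e^{\Lambda(k_0-k)}\le C\lambda_k$. Thus $|k-k_0|\le C\lambda_k$, and
$$\lambda_k\le\log(4e/\delta)+2\log(1+C\lambda_k).$$
It follows that $\lambda_k\le C\log(e/\delta)$. So for every $\delta\in(0,1)$,
$$\Pr\big(t\,(f(x_t)-f^*)>C\log^2(e/\delta)\big)\le\delta.$$
Integrating this tail bound completes the proof. ∎

**Remark 7.4 (The trigger supplies the adaptivity).** The exponents in Theorem 7.3 are those of tuned SGD (Ghadimi and Lan, 2013; Fatkhullin et al., 2022), although the rule is given neither $\mu$, $\beta$, $\Sigma$ nor a horizon. Suppose instead that every stage ended after exactly $P_k$ steps. On $f(x)=\mu x^2/2$ with no noise and $x_0\ne0$, the error would be at least a constant times $t^{-8\mu\eta_0P_0/\Lambda}$. This exponent is arbitrarily small when $\mu$ is small, as with a mistuned $1/t$ schedule (Nemirovski et al., 2009). Waiting for a plateau restores the exponent one.

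## 8. Conclusion

The plateau rule is governed by the competition between two waiting times: the time needed to make progress at the current rate, and the time needed for noise to imitate a stall. With constant or linearly growing patience the second is eventually shorter, and the loss settles above its minimum. With faster growth the resetting rule converges, at an accuracy set by the patience. Scaling the rate, tolerance and patience together gives the $O(1/t)$ rate on PL objectives, and Corollary 6.5 shows that no slower geometric growth of the patience does so.

Three questions remain. First, our scheduler observes the objective exactly, and the accuracy law for a validation loss or a minibatch estimate is unknown. Second, the exact constant in (2) is proved for isotropic Gaussian noise; for other noise it should depend on the direction from which the iterates approach the minimizer. Third, Assumption 4.2 excludes interpolating models, where the noise vanishes at the optimum and the threshold may differ.
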